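\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bxi}{\boldsymbol\xi}
\begin{document}

\title{Charging an EV without Knowing the Household's Utility under Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the gain from co-optimizing electric vehicle charging and flexible consumption under net energy metering survives when the charger does not know the household's utility. The gain is measured against selling all generation and buying all consumption. For a session within one pricing period and a time-invariant utility, we show that ignorance of the utility costs exactly as much as the lack of foresight does in the worst case. This holds for each known distribution of renewables. The best share of the optimal gain that can then be guaranteed is $4/5$ for independent renewables and an algebraic number near $0.7942$ for dependent ones. It is $3/4$ if the utility may vary with time. If the distribution is also unknown, it is $2/3$, attained by an explicit procrastination rule. When sessions may run from off-peak into on-peak hours, the best share is $1/2$ with a known distribution and zero without, for every two-period tariff with the usual ordering of rates.
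\end{abstract}

\section{Introduction}
We study a household that charges an electric vehicle (EV), operates flexible loads, and owns behind-the-meter distributed energy resources (DER) under a net energy metering (NEM) tariff. Jeon, Tong, and Zhao \cite{jtz22} showed that such a household should follow a procrastination threshold policy. Computing that policy takes two inputs: the utility of consumption and the distribution of the DER.

The first input is hard to obtain where it matters most. In the net-zero zone, the policy divides the DER between the EV and the other loads according to marginal utility. Yet a household whose marginal utility lies strictly between the sell rate and the retail rate consumes exactly what the EV leaves, whatever that marginal utility is. While the rates stay fixed, no amount of consumption data distinguishes two such households.

This leads to our question: \emph{how well can one charging policy serve all households at once?} We let the charger act without the utility and let the household respond optimally. We then compare the result with full co-optimization.

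\subsection{Related works}
The three-zone consumption policy under NEM is due to Alahmed and Tong \cite{at}. The EV model of \cite{jtz22} was extended to storage in \cite{jtz23}, to Markovian supply in \cite{jtz25}, and to energy communities in \cite{jtz26}. In \cite{jtz25}, thresholds are learned when the distribution is unknown, but the utility is assumed known. That work also observes that, under a flat tariff and without flexible consumption, procrastination is optimal for arbitrary generation. Our reserve rule is that observation applied above a fixed load. We know of no earlier guarantee for this model with an unknown utility.

Offline, a valley-filling schedule is optimal for all convex costs together \cite{gtl}, and Goel and Meyerson \cite{gm} studied simultaneous approximation in general. Online, Banerjee, Deo-Campo Vuong, and Kleinberg \cite{bdk} proved that water-filling is minimax optimal for a large class of objectives that are symmetric across agents. Our problem instead has a known deferrable load competing with an unknown nondeferrable one.

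For general concave allocation problems, the benchmarks are the tight $1/2$ prophet inequality for divisible items \cite{oss} and the ratio $1-1/e$ for adversarial arrivals \cite{patton}. Both require the objective to be revealed to the algorithm. Within one pricing period, the structure of NEM lets us obtain $4/5$ and $2/3$ without it.

Several of our tools are borrowed. The $4/5$ inequality is a multi-unit relative of the Hill--Kertz bound of $1/4$ for stopping independent $[0,1]$-valued variables \cite{hk}. It uses their extremal example and the recursion of Derman, Lieberman, and Ross \cite{dlr}, together with a potential function that handles correlated batches of offers. The rule for a known utility and unknown DER follows the threat-based and CR-Pursuit method \cite{eyaniv,lin}, and our contribution there is the exact constant. The $3/4$ bound rests on a correlation-gap estimate \cite{adsy}.

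\subsection{Summary of results and contributions}
\begin{itemize}
\item For a session within one pricing period, a time-invariant utility, and any known DER distribution, we prove that the best share of the optimal gain guaranteed without the utility equals the worst ratio of the optimal gain to the perfect-foresight gain (Theorem~\ref{thm:dual}).
\item For sessions within one pricing period, we find the exact worst-case share under each information pattern in Table~\ref{tab:shares} (Theorem~\ref{thm:table}). The policies for an unknown distribution are explicit. Those for a known distribution come from a minimax theorem, so we also give an explicit rule for independent DER and a time-invariant utility, whose share tends to one for slow chargers (Proposition~\ref{prop:rules}).
\item For every two-period time-of-use (TOU) tariff with the ordering of rates in \cite{jtz22}, the best share over all sessions is $1/2$ when only the utility is unknown and zero when the distribution is unknown. The single-period guarantees persist up to the value of the on-peak generation (Theorem~\ref{thm:tou}).
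\end{itemize}

We write $[a]^+=\max\{a,0\}$ and set vectors in boldface. All proofs are in the appendix.

\section{Problem Formulation}
We use the model of \cite{jtz22} on the horizon $\mathcal T=\{0,\ldots,T-1\}$, but allow the DER to be dependent over time.

\subsection{EV charging and consumption model}
\paragraph{DER $(r_t)$} The generation $\mathbf r\in[0,R]^T$ has a joint distribution $f$. The bound $R$ is finite and otherwise arbitrary.

\paragraph{Charging $(v_t)$} The EV requests $y_0=s$, where $0<s\le T\bar v$. Having seen $r_0,\ldots,r_t$, the charger selects $v_t\in[0,\min\{y_t,\bar v\}]$, and $y_{t+1}=y_t-v_t$. Unserved demand costs $\gamma y_T$.

\paragraph{Consumption $(\mathbf d_t)$} The household then selects $\mathbf d_t\in[\mathbf 0,\bar{\mathbf d}]$ and receives a continuous concave utility $U_t(\mathbf d_t)$. The utility is \emph{time-invariant} if $U_t$ is the same throughout the session.

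\subsection{NEM tariff model}
Net consumption $z$ costs $P_t(z)=\pi_t^+[z]^+-\pi_t^-[-z]^+$. Let $\lambda_t=\pi_t^+-\pi_t^-$. When the charger leaves $q=r_t-v_t$, the household's best stage surplus is
\[
F_t(q)=\max_{\mathbf d}\{U_t(\mathbf d)-P_t(\mathbf 1^\top\mathbf d-q)\}.
\]
This function is concave with slopes in $[\pi_t^-,\pi_t^+]$, and $F_t(q)=F_t(0)+\pi_t^+q$ for $q\le0$. Hence the \emph{normalized utility}
\[
u_t(q)=\big(F_t(q)-F_t(0)-\pi_t^-q\big)/\lambda_t
\]
belongs to the class $\mathcal U$ of concave functions on $[0,R]$ that vanish at zero and have slopes in $[0,1]$. Every $u_t\in\mathcal U$ occurs: take a single device with $\bar d=R$ and
\begin{equation}\label{eq:realize}
U_t(d)=\pi_t^-d+\lambda_tu_t(d).
\end{equation}

\subsection{Gain and guaranteed share}
The total surplus is $\sum_tF_t(r_t-v_t)-\gamma y_T$. Let $Q$ be the least cost of buying the charge $s$ at retail rates. A household that sells all generation and buys all consumption obtains at best $\sum_t(F_t(0)+\pi_t^-r_t)-Q$. The \emph{gain} is the surplus in excess of this amount. With $x_t=\min\{r_t,v_t\}$, it equals
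\begin{equation}\label{eq:gain}
\begin{split}
J_u={}&Q-\sum_t\pi_t^+v_t-\gamma y_T\\
&+\sum_t\lambda_t\big(x_t+u_t(r_t-x_t)\big).
\end{split}
\end{equation}
Let $J_u^*$ be the largest expected gain of a causal policy that knows $u=(u_t)$ and $f$. For independent DER, this is the gain of the co-optimization in \cite{jtz22}.

A charger \emph{guarantees the share} $\alpha$ on a class of instances if $\EE J_u\ge\alpha J_u^*$ on each of them. The charger always knows $T,s,\bar v$ and the tariff, and it may randomize.

When the rates are constant, only the last sum in \eqref{eq:gain} matters. Call $\bx$ an \emph{allocation} if $0\le x_t\le\min\{r_t,\bar v\}$ and $\sum_tx_t\le s$, and put
\[
G_u(\bx)=\sum_t\big(x_t+u_t(r_t-x_t)\big).
\]
Let $G_u^*$ be the supremum of $\EE G_u$ over causal allocations. Let $M_u$ be the maximum of $G_u$ over all allocations for the realized $\mathbf r$. Lemma~\ref{lem:reduce} shows that, at constant rates, $J_u^*=\lambda G_u^*$ and the perfect-foresight gain is $\lambda M_u$. An allocation is carried out by procrastinating the purchases:
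\begin{equation}\label{eq:procrastinate}
v_t=\max\{x_t,\;y_t-\tau_t\},\qquad \tau_t=(T-t-1)\bar v .
\end{equation}

\subsection{Model assumptions}
\begin{enumerate}[label=A\arabic*.]
\item \textit{Ordered rates}: Each interval is off-peak or on-peak, and
$\pi_\off^-<\pi_\on^-<\pi_\off^+<\pi_\on^+<\gamma$.
\item \textit{Single period}: The rates are constant during the session, and $\pi^-<\pi^+<\gamma$.
\end{enumerate}
A1 is the assumption of \cite{jtz22}. A2 covers flat tariffs, as well as daytime sessions that end before the evening peak. Each result states which one it uses.

\section{Charger decisions without the utility}
We first treat sessions within one period, then give explicit rules, and finally turn to TOU sessions.

\subsection{Optimal guaranteed shares}
\begin{theorem}[Unknown utility and foresight]\label{thm:dual}
Assume A2. Fix $T,s,\bar v$ and any $f$ with $\Pr(\mathbf r\ne\mathbf 0)>0$. The largest share that a charger knowing $f$ can guarantee over all time-invariant utilities is attained and equals
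\[
\inf_{u\in\mathcal U}\frac{G_u^*}{\EE M_u}.
\]
\end{theorem}

The theorem equates two different handicaps. One charger lacks the utility and competes with the optimal causal policy. The other has the utility and competes with a controller that sees the future. The link is that every utility is a mixture of fixed loads. Foresight is useless once the fixed load is known, and knowledge of the load is useless once the future is known.

Let $\sigma\approx0.5508$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:quartic}
\sigma^4+\sigma^3-2\sigma^2-3\sigma+2=0,
\end{equation}
and let $\alpha_*=1/(1+\sigma^3+\sigma^4)\approx0.7942$.

\begin{table}[t]
\centering
\caption{Best guaranteed share within one pricing period}
\label{tab:shares}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $f$ known, & $f$ known, & $f$\\
Utility & independent & arbitrary & unknown\\ \hline
Known & $1$ & $1$ & $\alpha_*$\\
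Unknown, time-invariant & $4/5$ & $\alpha_*$ & $2/3$\\
Unknown, time-varying & $3/4$ & $3/4$ & $2/3$
\end{tabular}
\end{table}

\begin{theorem}[Exact shares]\label{thm:table}
Assume A2. Each share in Table~\ref{tab:shares} can be guaranteed for all $T,s,\bar v$ by a policy of the form \eqref{eq:procrastinate}, which always completes the charge. The shares below one hold even against the expected perfect-foresight gain.

No larger share can be guaranteed for all $T$. This converse holds for every fixed $s$ and $\bar v$, except that for the entry $4/5$ we assume $\bar v\ge s$.
\end{theorem}

For comparison, giving the EV first claim on the DER guarantees exactly $1/2$. Charging only from generation that would otherwise be exported, until the deadline forces purchases, guarantees no positive share.

The converse remains true if the charger observes all consumption and meter readings of a household that maximizes its stage surplus. Learning from such data therefore cannot improve the worst case. These remarks are proved with the theorem.

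\subsection{Explicit charging rules}
For a reserve $b\ge0$, let
\[
n_t(b)=\min\{\bar v,[r_t-b]^+\}
\]
be the generation that the EV can use after $b$ is set aside. For a vector of reserves $\bb$, the \emph{reserve rule} is
\begin{equation}\label{eq:reserve}
x_t^{\bb}=\min\Big\{n_t(b_t),\;s-\sum_{i<t}x_i^{\bb}\Big\}.
\end{equation}

\begin{proposition}[Explicit rules]\label{prop:rules}
Under A2, the following are causal allocations with the stated guarantees.
\begin{enumerate}[label=(\roman*)]
\item \textup{Two-thirds rule.} Let $S_t=\sum_{i<t}n_i(0)$ and
\begin{gather*}
\phi(S)=\tfrac13\min\{S,s\}+\tfrac13\min\{S,2s\},\\
x_t=\phi(S_{t+1})-\phi(S_t).
\end{gather*}
Then $G_u(\bx)\ge\frac23M_u$ for all $u$ and $\mathbf r$.
\item \textup{Pursuit rule.} Let $u$ be known, and let $M^t$ be the value of $M_u$ on $(r_0,\ldots,r_{t-1},0,\ldots,0)$. Let $x_t$ be the least $x\ge0$ with
\[
x+u_t(r_t-x)\ge\alpha_*(M^{t+1}-M^t).
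\]
Then $G_u(\bx)\ge\alpha_*M_u$ for all $\mathbf r$.
\item \textup{Constant reserve.} Let the $r_t$ be independent with known distributions, and let $\bar v\le s$. Use \eqref{eq:reserve} with the least constant reserve $b^*\ge0$ such that $\sum_t\EE n_t(b^*)\le s$. Then, for every time-invariant $u$,
\[
\EE G_u(\bx)\ge\big(1-\tfrac12\sqrt{\bar v/s}\big)\,\EE M_u .
\]
\end{enumerate}
\end{proposition}

Rule (i) needs only a counter. The EV takes two thirds of the first $s$ kWh of usable generation and one third of the next $s$ kWh. It completes any remainder at the last moment.

Rule (iii) shows why the converse for $4/5$ needs a fast charger. If the charge takes sixteen intervals at full power, one number computed from the DER distribution secures $7/8$ of the optimal gain for every time-invariant utility.

\subsection{Sessions that span pricing periods}
\begin{theorem}[TOU sessions]\label{thm:tou}
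Fix any tariff satisfying A1, and allow sessions with both off-peak and on-peak intervals.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is known and the utility is not, the best share guaranteed over all sessions is $1/2$. This holds for each of the four such patterns in Table~\ref{tab:shares}.
\item If $f$ is unknown, the best share is zero, even if the utility is known.
\item For each entry $\alpha<1$ of Table~\ref{tab:shares}, a charger with the corresponding information achieves
\[
\EE J_u\ge\alpha\Big(J_u^*-\lambda_\on\sum_{t\text{ on-peak}}\EE r_t\Big).
\]
\end{enumerate}
\end{theorem}

Before a price rise, postponing a purchase is a bet that DER will arrive and that the household can spare it. Part (i) shows that this bet lowers the best share to $1/2$, however small the rise. Part (iii) shows that the effect is small when little generation falls in the on-peak hours.

\section{Numerical example}
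We illustrate the rules on a synthetic example under A2 with $s=12$, $\bar v=3$ and $T=20$. Generation is $1$ in the first twelve intervals. In the next four, it is $4$ on a sunny day and $0$ on a cloudy day. The last four intervals are dark. The normalized utility is $\min\{q,b\}$ with $b\in\{0,1\}$.

\begin{table}[h]
\centering
\caption{Normalized gain $G_u$ in the example}
\label{tab:example}
\begin{tabular}{l|cc|cc|c}
 & \multicolumn{2}{c|}{Cloudy} & \multicolumn{2}{c|}{Sunny} & Worst\\
 & $b=0$ & $b=1$ & $b=0$ & $b=1$ & share\\ \hline
Optimal & 12 & 12 & 12 & 28 & $1$\\
EV first & 12 & 12 & 12 & 16 & $4/7$\\
Reserve $1$ & 0 & 12 & 12 & 28 & $0$\\
Two-thirds & 8 & 12 & 12 & 20 & $2/3$
\end{tabular}
\end{table}

In Table~\ref{tab:example}, each priority rule is optimal for one household and poor for the other. The two-thirds rule takes some of the early generation and keeps room for the later surplus.

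\section{Conclusion}
Within one pricing period, procrastination needs little information. A charger that knows neither the utility nor the DER distribution can keep two thirds of the optimal gain, and no larger share can be guaranteed. Knowing the distribution raises the guarantee to between $3/4$ and $4/5$.

The hard instances for time-invariant utilities use long horizons and widely separated generation levels, and we have not tested the rules on field data. Two questions remain open. One is the exact share for independent DER and a time-invariant utility when $\bar v<s$. The other is the exact share for sessions that start on-peak and end off-peak.

\appendices
\section{Proofs}
Assumption A2 is in force until the proof of Theorem~\ref{thm:tou}. Since $G_u$ is concave, replacing a randomized allocation by its mean given $\mathbf r$ does not lower $\EE G_u$ for any $u$. We therefore consider deterministic allocations only.

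\subsection{Lemmas to prove the theorems}
\begin{lemma}\label{lem:reduce}
Every charging policy satisfies $J_u\le\lambda G_u(\bx)$ with $x_t=\min\{r_t,v_t\}$. Conversely, for every allocation $\bx$, the schedule \eqref{eq:procrastinate} is feasible, completes the charge, and has $J_u\ge\lambda G_u(\bx)$.
\end{lemma}
\begin{proof}
The first line of \eqref{eq:gain} equals $-(\gamma-\pi^+)y_T$, which gives the first claim.

For the converse, let $t_0$ be the first $t$ with $y_t-\tau_t\ge x_t$. It exists because $\tau_{T-1}=0$ and $\sum_tx_t\le s$. Before $t_0$ we have $v_t=x_t$ and $y_{t+1}<\tau_t$. Together with $s\le T\bar v$, this gives $y_{t_0}\le\tau_{t_0}+\bar v$, so $v_{t_0}=y_{t_0}-\tau_{t_0}$ is feasible. Afterwards $v_t=\bar v$, and $y_T=0$. Finally, $\min\{r_t,v_t\}\ge x_t$, and $x+u_t(r_t-x)$ is nondecreasing in $x$.
\end{proof}

For $\bb\in[0,R]^T$, write $G_\bb$ and $M_\bb$ for the case $u_t(q)=\min\{q,b_t\}$. With $B_\bb=\sum_t\min\{r_t,b_t\}$,
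\begin{align}
G_\bb(\bx)&=\sum_t\min\{r_t,b_t+x_t\}\notag\\
&=B_\bb+\sum_t\min\{x_t,n_t(b_t)\},\label{eq:Gb}\\
M_\bb&=B_\bb+\min\Big\{s,\sum_tn_t(b_t)\Big\}=G_\bb(\bx^\bb).\label{eq:Mb}
\end{align}
The reserve rule is causal, so $G_\bb^*=\EE M_\bb$.

\begin{lemma}\label{lem:mix}
For every $u$ there is a probability measure $\nu$ on $[0,R]^T$ with
\[
G_u=\int G_\bb\,d\nu,\qquad M_u\le\int M_\bb\,d\nu .
\]
Time-invariant utilities correspond to measures on constant vectors, and for these the second relation is an equality.
\end{lemma}
\begin{proof}
Define a probability measure $\nu_t$ on $[0,R]$ by $\nu_t((q,R])=u_t'(q+)$ for $0\le q<R$. Then $u_t(q)=\int\min\{q,b\}\,d\nu_t(b)$, and any $\nu$ with these marginals gives both relations.

For a time-invariant utility, put $\nu$ on constant vectors. Given $\mathbf r$, choose $b^\circ$ with $\sum_tn_t(b^\circ)=\min\{s,\sum_tn_t(0)\}$, and set $x_t=n_t(b^\circ)$. The last sum in \eqref{eq:Gb} equals $\sum_tn_t(b)$ for a constant reserve $b\ge b^\circ$, and it equals $\min\{s,\sum_tn_t(0)\}$ for $b<b^\circ$. So this one allocation attains \eqref{eq:Mb} for every constant reserve.
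\end{proof}

\begin{lemma}\label{lem:minimax}
Fix $f$, $\alpha\ge0$ and $\mathcal B\subseteq[0,R]^T$. Suppose that every finitely supported probability measure $\nu$ on $\mathcal B$ satisfies
\[
\sup_{\bx\text{ causal}}\int\big(\EE G_\bb(\bx)-\alpha\EE M_\bb\big)\,d\nu\ge0 .
\]
Then one causal allocation has $\EE G_\bb(\bx)\ge\alpha\EE M_\bb$ for all $\bb\in\mathcal B$.
\end{lemma}
\begin{proof}
We use Fan's minimax theorem \cite{fan}. If $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and a real function on $X\times Y$ is concave and upper semicontinuous on $X$ and convex on $Y$, then $\max_X\inf_Y=\inf_Y\max_X$.

Causal allocations form a closed, bounded, convex subset of $L^2(f)^T$, which is weakly compact. The displayed integral is affine in $\nu$. It is concave and norm continuous in $\bx$, hence weakly upper semicontinuous. Apply the theorem and take $\nu$ to be a point mass.
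\end{proof}

\begin{lemma}\label{lem:prophet}
If the $r_t$ are independent, then $G_u^*\ge\frac45\EE M_u$ for every $u$.
\end{lemma}
\begin{proof}
\emph{Step 1: packets.} Fix an integer $k$ and let $\epsilon=s/k$. Interval $t$ offers the list $\bw_t$ of packet costs
\[
w_{t,i}=\big(u_t(r_t-(i-1)\epsilon)-u_t(r_t-i\epsilon)\big)/\epsilon\in[0,1]
\]
for $1\le i\le\lfloor n_t(0)/\epsilon\rfloor$. These costs are nondecreasing in $i$. Allocating the first $n$ packets contributes $u_t(r_t)+\epsilon\sum_{i\le n}(1-w_{t,i})$ to $G_u$. Write $|\bw|$ for the sum of a list, and let $B=\sum_tu_t(r_t)$. Then $\epsilon\sum_t|\bw_t|\le B$.

We must thus select $k$ packets at least cost, paying $1$ for each one left unfilled. Let $\bc^T$ be a list of $k$ ones. Going backward, let $c_j^t$ be the expected $j$th smallest entry of the combined list $\bw_t\cup\bc^{t+1}$, for $j\le k$. With $j$ packets left to select, take the entries of $\bw_t$ that are among the $j$ smallest of that list. By independence and backward induction, this causal rule has expected cost $c_1^t+\cdots+c_j^t$.

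Put $C=|\bc^0|$, and let $H$ be the least cost in hindsight. Rounding an allocation down to packets loses at most $T\epsilon$, so
\[
G_u^*\ge\EE B+\epsilon(k-C),\quad M_u\le B+\epsilon(k-H)+T\epsilon .
\]
It suffices to prove
\begin{equation}\label{eq:packet}
\EE H+\tfrac14\sum_t\EE|\bw_t|\ge\tfrac14(5C-k).
\end{equation}
Indeed, this gives $\EE M_u\le\frac54G_u^*+T\epsilon$, and we let $k\to\infty$.

\emph{Step 2: a potential.} Let $\ell(z)=(5z-1)/4$ and $\rho(z)=\ell(z)/z$, with $\rho(0)=-\infty$. The function $\rho$ is increasing, and $(z-\frac12)^2\ge0$ gives
\begin{equation}\label{eq:square}
\ell(z)\le z(z+\tfrac14),\qquad\rho(z)\le z+\tfrac14 .
\end{equation}
For nonincreasing $\bxi$ and nondecreasing $\bc$ in $[0,1]^k$, define
\[
\Psi(\bxi,\bc)=\sum_{j=1}^k\min\{\ell(c_j),\,\xi_jc_j\}.
\]
Let $\bxi^0$ be a list of $k$ ones. Let $\bxi^{t+1}$ hold the $k$ smallest entries of $\bxi^t\cup\bw_t$ in nonincreasing order. Then $\Psi(\bxi^0,\bc^0)=(5C-k)/4$ and $\Psi(\bxi^T,\bc^T)=H$. Hence \eqref{eq:packet} follows by summing the inequalities
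\begin{equation}\label{eq:step}
\EE\big[\Psi(\bxi^{t+1},\bc^{t+1})+\tfrac14|\bw_t|\;\big|\;\bxi^t\big]\ge\Psi(\bxi^t,\bc^t).
\end{equation}

\emph{Step 3: one interval.} Abbreviate $\bxi=\bxi^t$, $\bxi'=\bxi^{t+1}$, $\bc=\bc^{t+1}$ and $\bw=\bw_t$. The positions with $\rho(c_j)\le\xi_j$ form an initial segment $\{1,\ldots,m\}$. Define affine functions
\[
L_j(z)=\ell(z)\ \ (j\le m),\qquad L_j(z)=\xi_jz\ \ (j>m).
\]
They do not depend on $\bw$. Let $z_1\le\cdots\le z_k$ be the $k$ smallest entries of $\bw\cup\bc$. We claim that
\begin{equation}\label{eq:exchange}
\sum_jL_j(z_j)\le\Psi(\bxi',\bc)+\tfrac14|\bw| .
\end{equation}
By independence, the left side has conditional mean $\sum_jL_j(c_j^t)\ge\Psi(\bxi,\bc^t)$. So the claim implies \eqref{eq:step}.

The slopes of the $L_j$ are nonnegative and nonincreasing in $j$. By the rearrangement inequality, the left side of \eqref{eq:exchange} is the least total obtained by evaluating the $k$ functions at distinct entries of $\bw\cup\bc$. We exhibit one assignment whose total is at most the right side.

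Since $\xi_j'\le\xi_j$, the positions with $\rho(c_j)\le\xi_j'$ form $\{1,\ldots,m'\}$ with $m'\le m$. The $j$th term of $\Psi(\bxi',\bc)$ is $\ell(c_j)$ for $j\le m'$ and $\xi_j'c_j$ otherwise. Break ties so that old entries keep their order. An old entry $\xi_i$ that is retained then occupies a position $j\le i$ in $\bxi'$. We give each position $j$ a function and an entry.
\begin{enumerate}[label=\alph*)]
\item If $j\le m'$, evaluate $L_j$ at $c_j$.
\item If $j>m'$ and $\xi_j'$ is the old entry $\xi_i$, evaluate $L_i$ at $c_j$. Here $\xi_i<\rho(c_j)\le\rho(c_i)$, so $i>m$ and the value is $\xi_j'c_j$.
\item Every other position has $j>m'$ and holds an entry $w=\xi_j'$ of $\bw$. If $j\le m$, give it $L_j$, which is still unused. Distribute the other unused functions arbitrarily among the remaining positions. Evaluate at $z=\min\{w,c_j\}$.
\end{enumerate}
No function or entry is used twice. Cases a) and b) reproduce the corresponding terms of $\Psi(\bxi',\bc)$.

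In case c), the value is at most $wc_j+w/4$. If the function is $\ell$, this follows from \eqref{eq:square}. If it is $L_i$ with $i>m$, then also $j>m$, and
\[
\xi_i\le\xi_{m+1}<\rho(c_{m+1})\le c_j+\tfrac14 ,
\]
so $\xi_iz\le w(c_j+\frac14)$. Summing over positions proves \eqref{eq:exchange}.
\end{proof}

For $0\le o\le g\le1$, define the continuous function
\[
A(o,g)=\Big[1-\frac{1-\alpha_*+\alpha_*o}{g}\Big]^+,\qquad A(0,0)=0 .
\]
It takes values in $[0,1]$, is nonincreasing in $o$, and satisfies
\begin{equation}\label{eq:A}
gA(o,g)\ge\alpha_*(g-o)-(1-\alpha_*)(1-g),
\end{equation}
with equality whenever $A(o,g)>0$.

\begin{lemma}\label{lem:chain}
If $0=g_0\le g_1\le\cdots\le g_n\le1$, then $\sum_iA(g_{i-1},g_i)\le1$. Equality holds, with all terms positive, for
\begin{equation}\label{eq:chain}
(g_1,g_2,g_3)=(\sigma^2+\sigma^3,\ \sigma+\sigma^2,\ 1).
\end{equation}
\end{lemma}
\begin{proof}
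The polynomial in \eqref{eq:quartic} has derivative $(4\sigma+3)(\sigma^2-1)<0$ on $(0,1)$, and it changes sign between $0.55$ and $0.56$. Put $\beta=\sigma^3+\sigma^4>1/4$ and $p_i=(\beta+g_{i-1})/g_i$. A positive term of the sum equals $1-p_i/(1+\beta)$.

Bound the length of the sequence arbitrarily, and take a maximizer with the fewest terms. Every term is positive, since otherwise deleting $g_i$ would not lower the sum. Hence the $g_i$ increase strictly, and $g_n=1$.

For $1\le i<n$, stationarity in $g_i$ gives $g_{i+1}=g_i/p_i$, and therefore $p_{i+1}=p_i+\beta/g_{i+1}$. With $p=p_1$, as far as the sequence extends,
\begin{gather*}
g_1=\frac\beta p,\qquad g_2=\frac\beta{p^2},\qquad g_3=\frac{\beta}{p^3+p^4},\\
p_2=p+p^2,\qquad p_3=p+p^2+p^3+p^4 .
\end{gather*}
If $n\ge4$, then $g_3<1$ forces $p>\sigma>0.55$. Thus $p_3>1$ and $g_4<g_3$, a contradiction.

If $n=1$, the sum is $\alpha_*$. If $n=2$, then $p=\sqrt\beta$ and the sum is $2-(2\sqrt\beta+\beta)/(1+\beta)<1$. If $n=3$, then $p=\sigma$, which gives \eqref{eq:chain}. For that sequence $p_i<1+\beta$, and by \eqref{eq:quartic} the sum is $3-(3\sigma+2\sigma^2+\beta)/(1+\beta)=1$.
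\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}
\begin{proof}
Suppose $\bx$ guarantees $\alpha$. Since $G_\bb^*=\EE M_\bb$, we have $\EE G_\bb(\bx)\ge\alpha\EE M_\bb$ for all constant $\bb$. Integrating and using the equality in Lemma~\ref{lem:mix} gives $G_u^*\ge\EE G_u(\bx)\ge\alpha\EE M_u$ for every time-invariant $u$. So $\alpha$ is at most the infimum.

Conversely, let $\alpha$ be the infimum. A finitely supported $\nu$ on constant vectors defines a time-invariant $u$, and
\[
\sup_\bx\int\EE G_\bb(\bx)\,d\nu=G_u^*\ge\alpha\EE M_u=\alpha\int\EE M_\bb\,d\nu .
\]
Lemmas~\ref{lem:minimax} and \ref{lem:mix} give one causal $\bx$ with $\EE G_u(\bx)\ge\alpha\EE M_u\ge\alpha G_u^*$ for all time-invariant $u$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rules}}
\begin{proof}[Proof of (i)]
The rule is an allocation because $0\le\phi'\le1$ and $\phi\le s$. By Lemma~\ref{lem:mix}, it suffices to treat $G_\bb$.

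Let $S=S_T$. Let $E\subseteq[0,S]$ be the union of the intervals $[S_t,S_t+n_t(b_t)]$, and let $e$ be its length. Since $n_t(0)-n_t(b_t)\le\min\{r_t,b_t\}$, we have $B_\bb\ge S-e$. Also $\sum_t\min\{x_t,n_t(b_t)\}\ge\int_E\phi'$.

Let $e_1$ and $e_2$ be the lengths of $E\cap[0,s]$ and $E\cap[0,2s]$. By \eqref{eq:Gb} and \eqref{eq:Mb},
\begin{align*}
3G_\bb-2M_\bb&\ge(S-e)+e_2+e_1-2\min\{s,e\}\\
&\ge\min\{S,2s\}+e_1-2\min\{s,e\}.
\end{align*}
This is nonnegative if $S\ge2s$. If $S\le s$, it equals $S-e\ge0$. If $s<S<2s$, then $e_1\ge e-(S-s)$, so it is at least $s+e-2\min\{s,e\}\ge0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $g_t(h)=1-u_t'(r_t-h)$ for $0<h<n_t(0)$. This function is nonincreasing, takes values in $[0,1]$, and satisfies
\[
x+u_t(r_t-x)=u_t(r_t)+\int_0^xg_t .
\]
Let $\mu_0$ be a point mass of size $s$ at $0$. To obtain $\mu_{t+1}$, add to $\mu_t$ the image of Lebesgue measure under $g_t$, and keep the highest part of total mass $s$. A hindsight optimum selects the largest marginal values, so
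\[
M^t=\sum_{i<t}u_i(r_i)+\int g\,d\mu_t(g).
\]
The mass entering at step $t$ is the image under $g_t$ of some interval $(0,m)$. The mass leaving is the image of $(0,m)$ under a function $o$ with $0\le o\le g_t$. Therefore $M^{t+1}-M^t=u_t(r_t)+\int_0^m(g_t-o)$.

Put $\hat x=\int_0^mA(o,g_t)\le m\le n_t(0)$. Monotonicity of $g_t$, inequality \eqref{eq:A}, and $\int_0^m(1-g_t)\le u_t(r_t)$ give
\begin{align*}
\int_0^{\hat x}g_t&\ge\int_0^mg_tA(o,g_t)\\
&\ge\alpha_*\int_0^m(g_t-o)-(1-\alpha_*)u_t(r_t).
\end{align*}
So $\hat x$ meets the requirement of the rule, and $x_t\le\hat x$.

It remains to bound $\sum_tx_t$. Let $\Phi(o)$ be the supremum of the sum of $A$ along finite nondecreasing sequences in $[0,1]$ that start at $o$. Then $\Phi$ is nonnegative and nonincreasing, and $\Phi(0)=1$ by Lemma~\ref{lem:chain}. Moreover, $A(o,g)\le\Phi(o)-\Phi(g)$ for $o\le g$. Hence
\[
x_t\le\int\Phi\,d\mu_t-\int\Phi\,d\mu_{t+1},
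\]
and $\sum_tx_t\le s\Phi(0)=s$. Summing the defining inequalities of the rule gives $G_u(\bx)\ge\alpha_*M_u$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $N=\sum_tn_t(b^*)$, $m=\EE N\le s$ and $\epsilon=\sqrt{\bar v/s}\le1$. If $m=0$, there is no generation and nothing to prove. Independence gives $\operatorname{Var}N\le\bar vm$. By Cauchy--Schwarz, as in Scarf's bound \cite{scarf},
\begin{align*}
D:=\EE[N-s]^+&\le\tfrac12\Big(\sqrt{\bar vm+(s-m)^2}-(s-m)\Big)\\
&\le\epsilon m/2 .
\end{align*}
The last step uses $\bar vm=\epsilon^2ms\le\epsilon^2m^2+2\epsilon m(s-m)$.

For a constant reserve $b\ge b^*$, equations \eqref{eq:Gb} and \eqref{eq:Mb} give
\[
M_b-G_b\le\sum_t\big(n_t(b^*)-x_t\big)=[N-s]^+ .
\]
For $b<b^*$, they give $M_b-G_b\le[s-N]^+$. In that case $b^*>0$, so $m=s$ and this bound also has mean $D$.

Finally, $\EE G_b\ge\EE\sum_tx_t=m-D$. Thus $\EE G_b/\EE M_b\ge(m-D)/m\ge1-\epsilon/2$, and Lemma~\ref{lem:mix} completes the proof.
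\end{proof}

\subsection{Proof of Theorem \ref{thm:table}}
\begin{proof}
\emph{Guarantees.} Proposition~\ref{prop:rules}(i) and (ii) give the last column. Part (ii) also shows $G_u^*\ge\alpha_*\EE M_u$ for every $f$. This bound and Lemma~\ref{lem:prophet}, inserted in the proof of Theorem~\ref{thm:dual}, give $\alpha_*$ and $4/5$ in the middle row, measured against $\EE M_u$.

For $3/4$, take a finitely supported $\nu$ on $[0,R]^T$ and use the causal allocation $\bx=\int\bx^{\bb'}d\nu(\bb')$. By concavity,
\[
\int G_\bb(\bx)\,d\nu\ge\iint G_\bb(\bx^{\bb'})\,d\nu(\bb)\,d\nu(\bb').
\]
Fix $\mathbf r$ and $t$. The number $\min\{r_t,b_t+x_t^{\bb'}\}$ is the length of the set of $h\in[0,r_t]$ with $h<b_t$ or $h>r_t-x_t^{\bb'}$. Let $p(h)$ and $q(h)$ be the $\nu$-probabilities of these two conditions. They exclude each other when $\bb'=\bb$, so $p+q\le1$.

By \eqref{eq:Mb}, interval $t$ contributes $\int(p+q)\,dh$ to $\int M_\bb\,d\nu$. It contributes $\int(p+q-pq)\,dh$ to the double integral. Since $pq\le(p+q)^2/4\le(p+q)/4$, Lemmas~\ref{lem:minimax} and \ref{lem:mix} apply with $\alpha=3/4$.

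\emph{Converse.} Scale energy so that $s=1$. Block $i$ consists of $N_i$ consecutive intervals, each with generation $h_i=1/N_i\le\bar v$. Let $N_{i+1}/N_i\to0$ and put $h_0=0$. A block that does not occur is replaced by dark intervals.

Given $g_1\le g_2\le\cdots$ in $[0,1]$, let the time-invariant $u$ have slope $1-g_i$ on $(h_{i-1},h_i)$. For $q\le h_i$ we have $0\le u(q)-(1-g_i)q\le h_{i-1}$. Allocating a total of $X_i$ in block $i$ therefore contributes
\[
1-g_i+g_iX_i+o(1)
\]
to $G_u$, with a nonnegative error that vanishes uniformly.

\emph{The bound $2/3$.} Consider two deterministic instances. In the first, only block 1 occurs and $g_1=1$. The optimum is $1$ and the charger obtains $X_1$. In the second, two blocks occur and $(g_1,g_2)=(0,1)$. The optimum is at least $2$. The charger uses the same $X_1$ and obtains at most $2-X_1+o(1)$. Now $\min\{X_1,1-X_1/2\}\le2/3$.

\emph{The bound $3/4$.} Two blocks occur with certainty. Set $u_t=0$ on the block to which the charger allocates less, and $u_t(q)=q$ on the other. The optimum is $2$ and the charger obtains at most $3/2$.

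\emph{The bound $4/5$.} As $\bar v\ge s$, we may take $N_2=1$. Let block 1 be certain and let block 2 occur with probability $1/2$. The $r_t$ are then independent. With $(g_1,g_2)=(\frac12,1)$, every causal allocation has
\[
\EE G_u\le\tfrac12+\tfrac12X_1+\tfrac12(1-X_1)+o(1)=1+o(1),
\]
whereas $\EE M_u\ge5/4$. Apply Theorem~\ref{thm:dual}.

\emph{The bound $\alpha_*$.} Use \eqref{eq:chain} with $g_0=0$. Let the first $I$ of three blocks occur, where $\Pr(I\ge i)=g_1/g_i$. By causality, $X_i$ is the same on all paths that contain block $i$, and $\sum_iX_i\le1$. With $Z=\sum_i(g_1/g_i)(1-g_i)$,
\begin{gather*}
G_u^*\le Z+g_1+o(1),\\
\EE M_u\ge Z+\sum_i\frac{g_1}{g_i}(g_i-g_{i-1}).
\end{gather*}
Equality in \eqref{eq:A} and Lemma~\ref{lem:chain} give
\[
\alpha_*\EE M_u-G_u^*\ge g_1\Big(\sum_iA(g_{i-1},g_i)-1\Big)-o(1),
\]
and the bracket is zero. Hence $G_u^*/\EE M_u\le\alpha_*+o(1)$, and Theorem~\ref{thm:dual} gives the entry in the middle row. A charger that knows $u$ and guarantees $\alpha$ on each of the three deterministic paths has $G_u^*\ge\EE G_u\ge\alpha\EE M_u$. This gives the entry in the top row.
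\end{proof}

We now verify the remarks after the theorem. The EV-first rule is $\bx^{\mathbf 0}$. Its value is at least both $M_{\mathbf 0}$ and $\sum_tu_t(r_t)$, and their sum bounds $M_u$. So it guarantees $1/2$, and the second instance for the bound $2/3$ shows that it guarantees no more. For the rule that uses only exports, take $u(q)=\eta q$ in \eqref{eq:realize} with small $\eta>0$, and one block followed by a long dark stretch. Nothing is exported, and the share is $\eta$.

Finally, suppose that the charger observes consumption. Replace each $u_t(q)$ by $(1-2\eta)u_t(q)+\eta q$, realized by \eqref{eq:realize}. The household's unique best response is $d_t=[r_t-v_t]^+$, so the observations depend on neither $u$ nor $\eta$. On these households the charger acts as one that sees only $\mathbf r$. The replacement changes $G_u$ by at most $\eta\sum_tr_t$, and letting $\eta\to0$ gives the same converse bounds.

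\subsection{Proof of Theorem \ref{thm:tou}}
\begin{proof}
(i) Let $J_0$ denote the gain for $u=0$, and let $B=\sum_t\lambda_tu_t(r_t)$. By \eqref{eq:gain}, every schedule satisfies $J_0\le J_u\le J_0+B$. Hence $J_u^*\le J_0^*+\EE B$.

Let $\bv^1$ be an optimal causal policy for $u=0$. It exists by the compactness argument of Lemma~\ref{lem:minimax}. Let $\bv^2$ be a fixed schedule that completes the charge at retail cost $Q$. Then $\EE J_u(\bv^1)\ge J_0^*$ and $J_u(\bv^2)\ge B$. The gain is concave in the schedule because each $F_t$ is concave. So $(\bv^1+\bv^2)/2$ guarantees $1/2$.

For the converse, take one off-peak interval followed by one on-peak interval, with $s=\bar v=1$ and $r_0=0$. Let $r_1=1$ with probability $p$, and $r_1=0$ otherwise. Put $\Delta=\pi_\on^+-\pi_\off^+$, so that $0<\Delta<\lambda_\on$ by A1. Choose $p=(\Delta+\eta)/\lambda_\on$ with small $\eta>0$.

Let $\theta=\EE y_1$. Completing the charge in the last interval is best for every household, since $\gamma>\pi_\on^+$. For $U=0$, equation \eqref{eq:gain} gives
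\begin{equation}\label{eq:bet}
\EE J_u\le\theta(p\lambda_\on-\Delta),\qquad J_u^*=[p\lambda_\on-\Delta]^+ .
\end{equation}
For $U(d)=\pi_\on^+d$ on $[0,1]$, it gives $\EE J_u\le p\lambda_\on-\theta\Delta$ and $J_u^*=p\lambda_\on$. The share is therefore at most
\[
\min\Big\{\theta,\;1-\frac{\theta\Delta}{\Delta+\eta}\Big\}\le\frac{\Delta+\eta}{2\Delta+\eta},
\]
which tends to $1/2$ as $\eta\to0$. The DER is independent and both utilities are time-invariant, so the bound applies to all four patterns.

(ii) The schedule $\bv^2$ guarantees the share zero. For the converse, use the same session with $U=0$, where \eqref{eq:bet} holds for every $p$. Any guarantee at $p=0$ forces $\theta=0$. At $p=1$ we then have $\EE J_u\le0<J_u^*$.

(iii) Let $s'$ be the smaller of $s$ and the total off-peak charging capacity. Charge $s-s'$ on a fixed on-peak schedule. On the off-peak intervals, run the policy of Theorem~\ref{thm:table} with demand $s'$, and let $M_u'$ be the hindsight optimum of that subproblem.

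The first line of \eqref{eq:gain} vanishes for this policy, so $\EE J_u\ge\alpha\lambda_\off\EE M_u'$. For any policy, that line is nonpositive, the off-peak $x_t$ form an allocation for $s'$, and $x_t+u_t(r_t-x_t)\le r_t$. Hence
\[
J_u^*\le\lambda_\off\EE M_u'+\lambda_\on\sum_{t\text{ on-peak}}\EE r_t ,
\]
which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{jtz22} M. Jeon, L. Tong, and Q. Zhao, ``Co-optimizing consumption and EV charging under net energy metering,'' arXiv:2211.11088, 2022.
\bibitem{at} A. S. Alahmed and L. Tong, ``On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies,'' \emph{IEEE Trans. Smart Grid}, vol.~14, no.~2, 2023.
\bibitem{jtz23} M. Jeon, L. Tong, and Q. Zhao, ``On the optimality of procrastination policy for EV charging under net energy metering,'' arXiv:2304.04076, 2023.
\bibitem{jtz25} M. Jeon, L. Tong, and Q. Zhao, ``Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply,'' arXiv:2507.09794, 2025.
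\bibitem{jtz26} M. Jeon, L. Tong, and Q. Zhao, ``Price-based distributed scheduling of flexible demands in energy communities,'' arXiv:2607.15570, 2026.
\bibitem{gtl} L. Gan, U. Topcu, and S. H. Low, ``Optimal decentralized protocol for electric vehicle charging,'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~2, 2013.
\bibitem{gm} A. Goel and A. Meyerson, ``Simultaneous optimization via approximate majorization for concave profits or convex costs,'' \emph{Algorithmica}, vol.~44, 2006.
\bibitem{bdk} S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, ``Water-filling is universally minimax optimal,'' arXiv:2603.26893, 2026.
\bibitem{oss} T. Oliveira, M. Singh, and S. Singla, ``Philosopher and prophet inequalities for divisible items,'' arXiv:2607.11742, 2026.
\bibitem{patton} K. Patton, ``Online allocation with concave, diminishing-returns objectives,'' arXiv:2510.11266, 2025.
\bibitem{hk} T. P. Hill and R. P. Kertz, ``Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables,'' \emph{Proc. Amer. Math. Soc.}, vol.~83, 1981.
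\bibitem{dlr} C. Derman, G. J. Lieberman, and S. M. Ross, ``A sequential stochastic assignment problem,'' \emph{Management Science}, vol.~18, no.~7, 1972.
\bibitem{eyaniv} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol.~30, 2001.
\bibitem{lin} Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, ``Competitive online optimization under inventory constraints,'' arXiv:1901.09161, 2019.
\bibitem{adsy} S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, ``Price of correlations in stochastic optimization,'' \emph{Operations Research}, vol.~60, no.~1, 2012.
\bibitem{fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{scarf} H. Scarf, ``A min-max solution of an inventory problem,'' in \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford Univ. Press, 1958.
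\end{thebibliography}

\end{document}
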